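\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{rem}{Remark}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\x}{\pmb{x}}
\newcommand{\y}{\pmb{y}}
\newcommand{\nom}{\hat{\pmb{a}}^T\pmb{x}}

\begin{document}

\title{Distributionally robust possibilistic optimization\\ without discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a linear constraint whose $n$ coefficients are described by a joint possibility distribution is studied. Its left-hand side is measured by the largest Conditional Value at Risk over all consistent probability distributions. The known reformulation of this constraint keeps finitely many confidence levels, and it needs about $1/\eta$ of them to reach accuracy~$\eta$. Here all the levels are kept. For the $L_1$ budget and linear disutility, an exact system of linear constraints of size quadratic in $n$ is constructed for piecewise linear membership functions and for some power-shaped ones. For a wide class of other power shapes, a system of size $O(n^2\log^2(n/\eta))$ is given. The pairs of shape parameters admitting an exact linear system of polynomial size are completely characterized. For power shapes with any norm, interaction matrix and convex disutility, $O(1/\sqrt{\eta})$ levels are shown to suffice, and this order cannot be improved.
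\end{abstract}

\section{Introduction}

The coefficients of an optimization problem are often known only through the opinions of experts, who can say which values are more plausible but cannot supply probabilities. Such knowledge is naturally recorded by a \emph{possibility distribution}. Its cuts are nested confidence sets, and they determine a family of admissible probability distributions~\cite{DP92,CA99}. In the \emph{distributionally robust} approach~\cite{WKS14}, a solution is judged by the least favorable member of this family.

Guillaume, Kasperski and Zieli\'nski developed this idea for the expected value~\cite{GKZ21} and then for the \emph{Conditional Value at Risk} (CVaR)~\cite{GKZ22}. Their main result~\cite[Theorem~1]{GKZ22} is a deterministic equivalent of the CVaR constraint in which only the cuts at the levels $0,1/\ell,\dots,1$ are retained. It therefore concerns a larger ambiguity set than the one defined by the possibility distribution. The relative error is of order $1/\ell$, so the resulting programs are exponentially large in the number of correct digits.

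In this paper, we treat the original ambiguity set. Our main result (Theorem~\ref{tmain}) applies to the continuous $L_1$ budget and linear disutility. It gives an \emph{exact} linear system of size quadratic in $n$ for piecewise linear membership functions, and for power shapes with exponents $1/q$ and $2/q$, $q\in\mathbb{N}$. If every coefficient has its own exponents, and the exponent of the budget is the largest or the smallest, it gives a safe system with relative error $\eta$ and size $O(n^2\log^2(n/\eta))$. The corresponding size in~\cite{GKZ22} is of order $n/\eta$. In the whole power-shaped model of~\cite{GKZ22}, with any norm, interaction matrix and disutility, we reduce the error of $\ell$ levels to $O(\ell^{-2})$ (Theorem~\ref{tquad}).

We also prove three negative results. No choice of levels and weights has an error of smaller order than $\ell^{-2}$. For any two distinct exponents other than $1/q$ and $2/q$, exact linear systems require exponential size. Finally, with a general interaction matrix, even evaluating the constraint to high accuracy is NP-hard.

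Our starting point is that the worst CVaR is an integral over the cuts. This is a variant of the classical formula for upper expectations under a possibility measure~\cite{DP87,CA99}, and we do not claim it as new. The difficulty is to express the integral by few constraints. Chassein and Goerigk~\cite{CG16} evaluated such integrals for scaled copies of one box or ellipsoid, and finite mixtures of uncertainty sets were studied in~\cite{DGR18}. For the $L_1$ budget the integral is the support function of a polymatroid~\cite{E70}, which yields a separation oracle but not a small system. With two exponents it has the form of a distortion risk measure with unequal scenario probabilities. Compact descriptions of such functions are known for equal probabilities~\cite{BB09}, for piecewise linear distortions, and in special cases such as the exponential function arising in auction theory~\cite{AFHHM12}. The general exact reformulation in~\cite{JLH25} has exponential size.

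Our construction uses the products of constraints of Sherali and Adams~\cite{SA90}. The new ingredient is that their multipliers can be chosen to depend analytically on the confidence level, whereas the usual dual variables have kinks. The goal of a logarithmic dependence on $\eta$ follows~\cite{BN01}. The size lower bound builds on the algebraic dependence arguments of~\cite{S74,FRT12} and on the classical continuation of a function by its addition theorem. The hardness proof adapts known devices for simulating circuits by linear programs~\cite{DLR79} and for producing exponentially many breakpoints~\cite{M80}.

The rest of the paper proceeds as follows. Sections~\ref{s2} and~\ref{s3} introduce the constraint and its integral form. Section~\ref{s4} describes the joint possibility distribution and an improved discretization. Section~\ref{s5} contains the formulations without discretization, and Section~\ref{s6} the complexity results. Section~\ref{s7} revisits the two examples of~\cite{GKZ22}.

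\section{Handling the CVaR constraint}
\label{s2}

Let $\tilde{\pmb{a}}$ be a random vector in a compact \emph{scenario set} $\mathcal{U}\subseteq\Rset^n$, whose distribution belongs to an \emph{ambiguity set} $\mathcal{P}$. Let $g:\Rset\to\Rset$ be a convex nondecreasing \emph{disutility}, let $\epsilon\in[0,1)$ be a risk level, and put $\beta=1-\epsilon$. We study the constraint
\begin{equation}
\label{con}
\sup_{{\rm P}\in\mathcal{P}}{\rm CVaR}^{\epsilon}_{\rm P}[g(\tilde{\pmb{a}}^T\x)]\le b.
\end{equation}
If $q_X(t)=\min\{v:{\rm P}(X\le v)\ge t\}$ is the quantile function of a bounded random variable $X$, then (see~\cite{AT02})
\begin{equation}
\label{cvar}
{\rm CVaR}^{\epsilon}_{\rm P}[X]=\frac1\beta\int_0^\beta q_X(1-\lambda)\,d\lambda.
\end{equation}

A system of linear constraints in $\x$, $b$ and some auxiliary variables \emph{represents} a function $f$ if it can be satisfied for a given $(\x,b)$ exactly when $f(\x)\le b$. Its \emph{size} is the number of variables and constraints. As in~\cite{GKZ22}, the coefficients may be real numbers. By linear programming duality, if a nonempty polytope $Q$ is the projection of a polyhedron described by a system of size $r$, then $\max_{\y\in Q}\x^T\y$ is represented by a system of size $O(r)$. We write $[m]=\{1,\dots,m\}$ and $[t]_+=\max\{0,t\}$.

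\section{Possibility distribution-based model with all confidence levels}
\label{s3}

Let $\pi:\mathcal{U}\to[0,1]$ be an upper semicontinuous possibility distribution with $\pi(\hat{\pmb{a}})=1$ for a \emph{nominal scenario} $\hat{\pmb{a}}$. Define
\[
\mathcal{C}(\lambda)=\{\pmb{a}\in\mathcal{U}:\pi(\pmb{a})\ge\lambda\},\qquad
h_{\x}(\lambda)=\max_{\pmb{a}\in\mathcal{C}(\lambda)}(\pmb{a}-\hat{\pmb{a}})^T\x.
\]
For a closed set of levels $\Lambda\subseteq[0,1]$ containing $0$, let $\mathcal{P}^\Lambda_\pi$ consist of the distributions on $\mathcal{U}$ such that ${\rm P}(\mathcal{C}(\lambda))\ge1-\lambda$ for all $\lambda\in\Lambda$. The ambiguity set induced by $\pi$ is $\mathcal{P}_\pi=\mathcal{P}^{[0,1]}_\pi$ (see~\cite[Proposition~2]{GKZ21}). Theorem~1 of~\cite{GKZ22} deals with $\Lambda=\{0,1/\ell,\dots,1\}$. Put $\lfloor\lambda\rfloor=\max(\Lambda\cap[0,\lambda])$.

\begin{thm}
\label{tint}
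The left-hand side of~(\ref{con}) for $\mathcal{P}=\mathcal{P}^\Lambda_\pi$ equals
\[
\frac1\beta\int_0^\beta g\big(\nom+h_{\x}(\lfloor\lambda\rfloor)\big)\,d\lambda.
\]
\end{thm}
\begin{proof}
Denote the integrand by $f(\lambda)$ and let $X=g(\tilde{\pmb{a}}^T\x)$. Every ${\rm P}\in\mathcal{P}^\Lambda_\pi$ satisfies ${\rm P}(X\le f(\lambda))\ge{\rm P}(\mathcal{C}(\lfloor\lambda\rfloor))\ge1-\lambda$. Hence $q_X(1-\lambda)\le f(\lambda)$, and~(\ref{cvar}) gives the upper bound.

The map $\lambda\mapsto\mathcal{C}(\lambda)$ has a compact graph, so a maximizer $\pmb{a}(\lambda)$ in the definition of $h_{\x}(\lambda)$ can be selected measurably~\cite[Theorem~18.19]{AB06}. Let $U$ be uniform on $[0,1]$ and $\tilde{\pmb{a}}=\pmb{a}(\lfloor U\rfloor)$. If $\lambda\in\Lambda$ and $U\ge\lambda$, then $\tilde{\pmb{a}}\in\mathcal{C}(\lambda)$, so this distribution is admissible. Since $X=f(U)$ and $f$ is nonincreasing, $q_X(1-\lambda)=f(\lambda)$ almost everywhere.
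\end{proof}

From now on $\mathcal{P}=\mathcal{P}_\pi$, and $R(\x)$ denotes the left-hand side of~(\ref{con}). If $g$ is the identity, the constraint becomes
\begin{equation}
\label{defH}
\nom+H(\x)\le b,\qquad H(\x)=\frac1\beta\int_0^\beta h_{\x}(\lambda)\,d\lambda.
\end{equation}
Theorem~\ref{tint} shows that the system of~\cite{GKZ22} computes an upper Riemann sum of this integral. For instance, if $\epsilon=0$ and $h_{\x}(\lambda)=(1-\lambda)h_{\x}(0)$, it returns $(1+1/\ell)H(\x)$ in place of $H(\x)$.

\section{Discretizing a joint possibility distribution}
\label{s4}

We use the joint possibility distribution of~\cite[Section~4]{GKZ22}. Its cuts are
\[
\mathcal{C}(\lambda)=\hat{\pmb{a}}+\{\y:-\underline{u}_j(\lambda)\le y_j\le\overline{u}_j(\lambda),\ j\in[n],\ \|\pmb{B}\y\|_p\le\delta(\lambda)\},
\]
where $\pmb{B}$ is an \emph{interaction matrix} and $p\in[1,\infty]$. We call the $2n+1$ functions $\underline{u}_j,\overline{u}_j,\delta$ \emph{spreads}; the last one is the \emph{budget}. They are continuous, nonnegative and nonincreasing. Triangular, trapezoidal and polygonal fuzzy intervals have piecewise affine spreads. The fuzzy intervals of~\cite{GKZ22} have \emph{power spreads} $d(1-\lambda^z)$, with $d\ge0$ and \emph{exponent} $z>0$. There, the lower spreads have exponent $z_1$, the upper ones $z_2$, and the budget $z$. We allow every spread its own exponent. We will often use the function
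\begin{equation}
\label{psi}
\psi_z(t)=\frac{1-t^z}{1-t}=z\int_0^1(1-v+vt)^{z-1}dv,\qquad
\psi_z'(t)=z(z-1)\int_0^1v(1-v+vt)^{z-2}dv.
\end{equation}
On $[0,1]$ it moves monotonically from $1$ to $z$.

\begin{thm}
\label{tquad}
Let all spreads be power spreads with exponents in $[1/Z,Z]$. For $i\in[\ell]$ put $s_i=(i-\frac12)/\ell$, $\lambda_i=\beta s_i^{2Z}$ and $\nu_i=2Zs_i^{2Z-1}/\ell$. Put also $\lambda_0=1$ and $\nu_0=1-\sum_{i\in[\ell]}\nu_i$. Then $\nu_0\ge0$, and for all $p$, $\pmb{B}$, $g$, $\epsilon$ and $\x$,
\[
\Big|R(\x)-\sum_{i=0}^{\ell}\nu_i\,g\big(\nom+h_{\x}(\lambda_i)\big)\Big|\le\frac{C_Z\,\Gamma\,h_{\x}(0)}{\ell^2}.
\]
Here $\Gamma$ is a Lipschitz constant of $g$ on $[\nom,\nom+h_{\x}(0)]$, and $C_Z$ depends only on $Z$.
\end{thm}
\begin{proof}
The midpoint rule underestimates the integral of the convex function $2Zs^{2Z-1}$, so $\nu_0\ge0$. Below, $h=h_{\x}(0)$ and the implied constants depend only on $Z$.

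Write the spreads as $d_j(1-\lambda^{z_j})$, $j\in[2n+1]$. Let $V(\pmb{c})$ be the maximum of $\x^T\y$ obtained when they are replaced by $d_jc_j$. The function $V$ is concave, nondecreasing and positively homogeneous, and $V(\pmb{1})=h$. On the cube $[1/Z,Z]^{2n+1}$ it is therefore the minimum of the linear functions $\pmb{\gamma}^T\pmb{c}$ given by its supergradients at points of the cube. These satisfy $\pmb{\gamma}\ge\pmb{0}$ and $\|\pmb{\gamma}\|_1\le Z^2h$.

Let $c_j(s)=\psi_{z_j}(\beta s^{2Z})\in[1/Z,Z]$. The first two derivatives of $c_j$ are $O(1)$ on $[0,1]$. Where $\beta s^{2Z}\le1/2$, this follows from the quotient in~(\ref{psi}) and $2Zz_j\ge2$; elsewhere it follows from the integral in~(\ref{psi}). Thus
\[
v(s)=h_{\x}(\beta s^{2Z})=(1-\beta s^{2Z})V(\pmb{c}(s))
\]
is a minimum of functions whose first two derivatives are $O(h)$. So $v$ is $O(h)$-Lipschitz, and $v(s)-Chs^2$ is concave for some $C=O(1)$. Consequently $v'$ has total variation $O(h)$.

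As $v$ is monotone, $g'(\nom+v(s))$ can be chosen monotone and bounded by $\Gamma$. It follows that the derivative of
\[
f(s)=2Zs^{2Z-1}\big(g(\nom+v(s))-g(\nom)\big)
\]
has total variation $O(\Gamma h)$. By Theorem~\ref{tint}, $R(\x)=g(\nom)+\int_0^1f$. The sum in the statement is obtained by applying the midpoint rule to this integral, and the error of that rule is at most ${\rm Var}(f')/(8\ell^2)$.
\end{proof}

Each term $h_{\x}(\lambda_i)$ can be dualized as in~\cite[Section~5]{GKZ22}. Hence all the linear and conic models given there can be built with $O(1/\sqrt\eta)$ levels instead of $O(1/\eta)$.

\section{Tractable formulations without discretization}
\label{s5}

In this section $g$ is the identity, $\pmb{B}=\pmb{I}$ and $p=1$, as in~\cite[Corollary~2]{GKZ22}. (For $\pmb{B}=\pmb{I}$ and $p=\infty$ the cuts are boxes, and $H$ is the support function of their average.) We can now state our main result.

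\begin{thm}
\label{tmain}
The function $H$ in the constraint~(\ref{defH}) has the following representations.
\begin{enumerate}
\item[(a)] If $[0,1]$ splits into $N$ intervals on which all spreads are affine, then $H$ is represented by a linear system of size $O(Nn^2)$.
\item[(b)] If all spreads are power spreads with exponents in $\{1/q,2/q\}$ for a positive integer $q$, then $H$ is represented by a linear system of size $O(qn^2)$.
\item[(c)] Let all spreads be power spreads with exponents in $[1/Z,Z]$, the exponent of the budget being a largest or a smallest one. Then for every $\eta\in(0,1/2)$, some function $H_\eta$ with $H\le H_\eta\le(1+\eta)H$ is represented by a linear system of size $O(n^2\log(1/\eta)\log(n/\eta))$. The implied constant depends only on $Z$.
\end{enumerate}
\end{thm}

\begin{rem}
For nonnegative decision variables the lower spreads play no role and can be set to zero. Part~(c) then covers all values of the shape parameters $z_1,z_2,z$ of~\cite{GKZ22}. For variables of any sign, it covers all values for which $z$ is not strictly between $z_1$ and $z_2$.
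\end{rem}

\subsection{Certificates for the subset inequalities}

Put $m=2n$ and $\pmb{u}=(\overline{\pmb{u}},\underline{\pmb{u}})$. For $\pmb{\xi}\in\Rset^m_+$ let
\[
K(\pmb{\xi};\pmb{u},\delta)=\max\{\pmb{\xi}^T\y:\pmb{0}\le\y\le\pmb{u},\ \pmb{1}^T\y\le\delta\}.
\]
Then $h_{\x}(\lambda)=K(\pmb{\xi};\pmb{u}(\lambda),\delta(\lambda))$ for $\pmb{\xi}=([\x]_+,[-\x]_+)$. All the functions of $\pmb{\xi}$ below are nondecreasing, so this substitution is modeled by $\pmb{\xi}\ge(\x,-\x)$, $\pmb{\xi}\ge\pmb{0}$. After changes of variable, $H$ will be a sum of \emph{blocks}
\[
L(\pmb{\xi})=\int_0^1K(\pmb{\xi};\pmb{u}(\tau),\delta(\tau))\,w(\tau)\,d\tau.
\]
The data $u_j,\delta,w$ of a block are continuous and nonnegative, but need not be monotone.

For $S\subseteq[m]$ put $u_S=\sum_{j\in S}u_j$, $y(S)=\sum_{j\in S}y_j$ and $F(S)=\int_0^1\min\{u_S,\delta\}w$. The \emph{greedy vector} of the order $1,\dots,m$ has entries $y_j=F([j])-F([j-1])$. Greedy vectors of other orders are defined by renumbering. If $\xi_1\ge\dots\ge\xi_m\ge\xi_{m+1}=0$, the greedy solution of the continuous knapsack problem gives
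\[
L(\pmb{\xi})=\sum_{j\in[m]}(\xi_j-\xi_{j+1})F([j]),\qquad\text{while}\qquad
\pmb{\xi}^T\y=\sum_{j\in[m]}(\xi_j-\xi_{j+1})\,y([j]).
\]
This proves the following standard fact (see~\cite{E70}).

\begin{obs}
\label{ogreedy}
Let $\eta\ge0$. Suppose that a polytope $Q\subseteq\Rset^m_+$ contains all greedy vectors, and that $y(S)\le(1+\eta)F(S)$ for all $\y\in Q$ and $S\subseteq[m]$. Then $L(\pmb{\xi})\le\max_{\y\in Q}\pmb{\xi}^T\y\le(1+\eta)L(\pmb{\xi})$ for all $\pmb{\xi}\ge\pmb{0}$.
\end{obs}

We thus have to enforce $2^m$ inequalities by a small system. If $\delta-u_S$ does not change sign, then $y(S)\le F(S)$ follows from
\begin{equation}
\label{basic}
0\le y_j\le\int_0^1u_jw\quad(j\in[m]),\qquad y([m])\le\int_0^1\delta w.
\end{equation}
Greedy vectors satisfy~(\ref{basic}). Suppose next that $\delta-u_S$ is nonpositive on $[0,\theta]$ and nonnegative on $[\theta,1]$. We then say that $S$ \emph{crosses upward} at $\theta$. In this case
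\[
F(S)=\Delta(\theta)+\sum_{j\in S}U_j(\theta),\qquad\text{where}\quad
\Delta(\theta)=\int_0^\theta\delta w,\quad U_j(\theta)=\int_\theta^1u_jw.
\]
A \emph{certificate} for $\y$ consists of nonnegative functions $c,\alpha_j,\gamma_j,r_{ij}$ and arbitrary functions $\mu_0,\mu_j$ of $\theta\in[0,1]$, where $i,j\in[m]$ and $i\ne j$, such that
\begin{equation}
\label{cert}
\begin{aligned}
\Delta&=c+\sum_j\alpha_j+\delta\mu_0,\\
U_j-y_j&=\gamma_j-\alpha_j+\sum_{i\ne j}r_{ij}-u_j\mu_0+(u_j-\delta)\mu_j &&\forall j\in[m],\\
r_{ij}+r_{ji}&=u_i\mu_j+u_j\mu_i &&\forall i<j.
\end{aligned}
\end{equation}
Comparing the coefficients of $1$, $s_j$ and $s_is_j$ shows that, for all $\pmb{s}\in\{0,1\}^m$,
\begin{equation}
\label{ident}
\begin{aligned}
\Delta+\sum_j(U_j-y_j)s_j={}&c+\sum_j\big(\alpha_j(1-s_j)+\gamma_js_j\big)+\sum_{i\ne j}r_{ij}(1-s_i)s_j\\
&+\Big(\delta-\sum_ju_js_j\Big)\Big(\mu_0-\sum_j\mu_js_j\Big).
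\end{aligned}
\end{equation}
Let $\pmb{s}$ be the indicator vector of a set $S$ that crosses upward at $\theta$. At this point the last product vanishes and the left-hand side is $F(S)-y(S)$. Hence \emph{one certificate proves $y(S)\le F(S)$ for all sets that cross upward.}

It remains to find simple certificates for greedy vectors. By renumbering, we only consider the order $1,\dots,m$. Put
\[
e_j=\delta-u_{[j]}\quad(0\le j\le m),\qquad D[e](\theta)=\int_0^1[e]_+w-\int_\theta^1ew.
\]
The greedy vector satisfies $y_j=\int_0^1([e_{j-1}]_+-[e_j]_+)w$. Therefore $D[e_0]=\Delta$ and $D[e_j]-D[e_{j-1}]=U_j-y_j$.

\begin{lem}
\label{lchain}
Suppose that $D[e_j]=\kappa_je_j+A_j+G_j$ for $0\le j\le m$ and some functions $\kappa_j,A_j,G_j$. Then the greedy vector satisfies~(\ref{cert}) with
\[
\mu_0=\kappa_0,\quad\mu_j=\kappa_{j-1}-\kappa_j,\quad\alpha_j=A_{j-1}-A_j,\quad\gamma_j=G_j-G_{j-1},\quad c=A_m+G_0,
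\]
and with $r_{ij}=u_i\mu_j+u_j\mu_i$, $r_{ji}=0$ for $i<j$.
\end{lem}
\begin{proof}
The third equation is immediate. The right-hand side of the first one is $A_0+G_0+\kappa_0e_0=\Delta$. In the second one,
$\sum_{i<j}r_{ij}=(\delta-e_{j-1})\mu_j+u_j(\kappa_0-\kappa_{j-1})$. Since $u_j=e_{j-1}-e_j$, its right-hand side equals
\[
\gamma_j-\alpha_j-e_j\mu_j-u_j\kappa_{j-1}=\gamma_j-\alpha_j+\kappa_je_j-\kappa_{j-1}e_{j-1}=D[e_j]-D[e_{j-1}].\qedhere
\]
\end{proof}

\subsection{Exact formulations}

Let $\mathcal{B}_k$ be the cone generated by the Bernstein polynomials $b_{i,k}(\theta)=\binom ki\theta^i(1-\theta)^{k-i}$, $0\le i\le k$. The cone $\mathcal{B}_1$ consists of the affine functions that are nonnegative on $[0,1]$. Moreover $\mathcal{B}_k\mathcal{B}_l\subseteq\mathcal{B}_{k+l}$, and in particular $\mathcal{B}_k\subseteq\mathcal{B}_{k+1}$. Hence $\mathcal{B}_k$ is preserved by substituting an affine map of $[0,1]$ into itself. Being closed and convex, it is also preserved by integration over a parameter.

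\begin{lem}
\label{lexact}
If $u_j,\delta\in\mathcal{B}_1$ and $w\in\mathcal{B}_k$, then $L$ is represented by a linear system of size $O((k+1)m^2)$.
\end{lem}
\begin{proof}
We first show that the greedy vector has a certificate in which $c,\alpha_j,\gamma_j,r_{ij}\in\mathcal{B}_{k+2}$ and $\mu_0,\mu_j$ are polynomials of degree at most $k+1$.

\emph{Case 1: no index $j$ satisfies $e_j(0)>0>e_j(1)$.} Let $\rho_j$ be the length of $\{\tau\in[0,1]:e_j(\tau)<0\}$. Then $\rho_0\le\dots\le\rho_m$. The function $e_j$ is negative on $(0,\rho_j)$ and nonnegative on $(\rho_j,1)$, so $D[e_j](\theta)=\int_{\rho_j}^\theta e_jw$. With $\tau_v=(1-v)\rho+v\theta$, define
\[
\kappa(\rho,\theta)=(\theta-\rho)\int_0^1v\,w(\tau_v)\,dv,\qquad
\omega(\rho,\theta)=\int_0^1(1-v)\,w(\tau_v)\,dv.
\]
We have $\omega(\rho,\cdot)\in\mathcal{B}_k$ for $\rho\in[0,1]$, and integration by parts gives $\partial\kappa/\partial\rho=-\omega$. As $e_j$ is affine,
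\[
D[e_j](\theta)=\kappa(\rho_j,\theta)\,e_j(\theta)+e_j(\rho_j)(\theta-\rho_j)\,\omega(\rho_j,\theta).
\]
In each of the cases $\rho_j=0$, $0<\rho_j<1$ and $\rho_j=1$, the last term equals $A_j+G_j$, where
\[
A_j=[e_j(0)]_+\,\theta\,\omega(0,\theta),\qquad G_j=[-e_j(1)]_+\,(1-\theta)\,\omega(1,\theta).
\]
Apply Lemma~\ref{lchain} with $\kappa_j=\kappa(\rho_j,\cdot)$. Since $e_j$ is nonincreasing in $j$, we get $c,\alpha_j,\gamma_j\in\mathcal{B}_{k+1}$. Also $\mu_j=\int_{\rho_{j-1}}^{\rho_j}\omega(\rho,\cdot)\,d\rho\in\mathcal{B}_k$, and so $r_{ij}\in\mathcal{B}_{k+1}$.

\emph{Case 2: $e_{j_0}(0)>0>e_{j_0}(1)$ for some $j_0$.} Put $\phi_j=y_j/U_j(0)\in[0,1]$, with $0/0=0$, and $f=\delta-\sum_j\phi_ju_j$. The equations~(\ref{cert}) hold with $\mu_0=\mu_j=r_{ij}=0$ and
\[
\alpha_j=\phi_j\int_0^\theta u_jw,\qquad\gamma_j=(1-\phi_j)\int_\theta^1u_jw,\qquad c=\int_0^\theta fw.
\]
Since $\int_0^\theta u_jw=\theta\int_0^1(u_jw)(v\theta)\,dv$, we have $\alpha_j\in\mathcal{B}_{k+2}$, and likewise $\gamma_j\in\mathcal{B}_{k+2}$.

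To deal with $c$, we check that $f(0)\ge0$. If $e_m(0)\ge0$, this follows from $f\ge e_m$. Otherwise let $l>j_0$ be the first index with $e_l(0)<0$. Then $e_l<0$ on $[0,1]$, so $\phi_j=0$ for $j>l$. Since $e_{l-1}(1)<0$,
\[
[e_{l-1}(\tau)]_+\le e_{l-1}(0)(1-\tau)\le\frac{e_{l-1}(0)}{u_l(0)}\,u_l(\tau).
\]
Integrating against $w$ gives $\phi_lu_l(0)\le e_{l-1}(0)$. Hence $f(0)\ge e_{l-1}(0)-\phi_lu_l(0)\ge0$.

Write $w=\sum_iw_ib_{i,k}$ with $w_i\ge0$, and put $t_i=(k+1-i)f(0)+(i+1)f(1)$. We have
\[
(k+1)fb_{i,k}=(k+1-i)f(0)\,b_{i,k+1}+(i+1)f(1)\,b_{i+1,k+1},\qquad
(k+2)\int_0^\theta b_{i,k+1}=\sum_{a>i}b_{a,k+2}.
\]
So the coefficient of $b_{a,k+2}$ in $(k+1)(k+2)c$ is at least $\sum_{i\le a-2}w_it_i$. If $f(1)\ge0$, all $t_i$ are nonnegative. Otherwise they decrease, while $\sum_{i\le k}w_it_i=(k+1)(k+2)c(1)\ge0$ by~(\ref{basic}). In both cases every partial sum is nonnegative, so $c\in\mathcal{B}_{k+2}$.

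Now note that the reflection $\tau\mapsto1-\tau$ preserves the hypotheses and the function $F$. Let $Q$ be the set of vectors that satisfy~(\ref{basic}) and have a certificate of the above form both for the given and for the reflected data. Then $Q$ contains all greedy vectors. The affine function $\delta-u_S$ changes sign at most once, so $y(S)\le F(S)$ on $Q$ for every $S$. The equations~(\ref{cert}) are $O(m^2)$ identities between polynomials of degree at most $k+2$. They are linear in $\y$ and in the coefficients of the certificate. Observation~\ref{ogreedy} and duality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tmain}(a) and~(b)]
For~(a), split $[0,\beta]$ at the breakpoints. This gives at most $N$ blocks with constant weights, and Lemma~\ref{lexact} applies with $k=0$.

For~(b), substitute $\lambda=\beta\tau^q$ and put $a=\beta^{1/q}\le1$. Every spread becomes $(1-a\tau)d$ or $(1-a\tau)d(1+a\tau)$. The function $K$ is positively homogeneous in $(\pmb{u},\delta)$, so the common factor can be moved to the weight. Thus $H$ is a single block with affine $u_j,\delta$ and $w=q\tau^{q-1}(1-a\tau)\in\mathcal{B}_q$.
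\end{proof}

\subsection{Formulations with polylogarithmic dependence on the accuracy}

For $\sigma>0$, let $\mathcal{A}_\sigma$ be the set of functions $f$ that are holomorphic in the disc $|\theta|<4$, real on the real axis, and satisfy $|f(\theta)-f(0)|\le\sigma f(0)$ in the disc. It is a convex cone, closed under integration over a parameter.

\begin{lem}
\label{lapprox}
There is an absolute constant $\sigma>0$ with the following property. If $\delta$ is constant and $w,u_j,-u_j'\in\mathcal{A}_\sigma$ for all $j$, then for every $\eta\in(0,1/2)$ some function between $L$ and $(1+\eta)L$ is represented by a linear system of size $O(m^2\log(m/\eta))$.
\end{lem}
\begin{proof}
All implied constants are absolute, and $\sigma$ is taken small enough. We may assume $\delta=1$ and $w(0)=1$. Replacing $u_j$ by the constant $1$ whenever $u_j\ge1$ on $[0,1]$ does not change $L$. So we may also assume $u_j(0)\le2$.

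\emph{Step 1: an analytic certificate for the greedy vector.} Put $u_{m+1}=1$. For $t\in[j-1,j]$, $j\in[m+1]$, let $e_t=e_{j-1}-(t-j+1)u_j$. A dot denotes the derivative in $t$, and $u$ stands for the current function $u_j$. Thus $\dot e_t=-u$ and $e_t'\in\mathcal{A}_\sigma$. Let $t_0\le t_1$ be the first times at which $e_t(0)=0$ and $e_t(1)=0$, respectively.

Assume first that $e_{t_0}$ is not constant. For $t\in[t_0,t_1]$ we then have $e_t'>0$ on $[0,1]$, and $e_t$ has a unique root $\rho_t$ there. This root is continuous and piecewise smooth in $t$, with $\rho_{t_0}=0$ and $\rho_{t_1}=1$. Put $\tau_v=(1-v)\rho_t+v\theta$ and
\begin{align*}
E_t(\theta)&=\frac{e_t(\theta)}{\theta-\rho_t}=\int_0^1e_t'(\tau_v)\,dv=e_t'(0)(1+O(\sigma)),\\
\kappa_t(\theta)&=(\theta-\rho_t)\int_0^1v\,\frac{E_t(\tau_v)}{E_t(\theta)}\,w(\tau_v)\,dv.
\end{align*}
Both functions are holomorphic in the disc, and $\kappa_te_t=\int_{\rho_t}^\theta e_tw$. For $t<t_0$ and $t>t_1$, let $\rho_t,E_t,\kappa_t$ keep their values at $t_0$ and $t_1$, respectively.

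For all $t$ we now have $D[e_t]=\int_{\rho_t}^\theta e_tw$, and the derivative of this expression in $t$ is $-\int_{\rho_t}^\theta uw$. So the remainder $R_t=D[e_t]-\kappa_te_t$ satisfies
\[
\dot R_t=-(\theta-\rho_t)\Omega_t-\dot\kappa_te_t,
\]
where
\[
\Omega_t(\theta)=\int_0^1\Big(u(\tau_v)-v\,u(\theta)\frac{E_t(\tau_v)}{E_t(\theta)}\Big)w(\tau_v)\,dv=\tfrac12u(0)(1+O(\sigma))
\]
uniformly in the disc. Since $R_t=0$ on $[t_0,t_1]$ and $\dot\kappa_t=0$ outside this interval,
\[
-\dot R_t=\theta\,\Omega_t\ \ (t<t_0),\qquad
-\dot\kappa_t=\Omega_t/E_t\ \ (t_0<t<t_1),\qquad
\dot R_t=(1-\theta)\,\Omega_t\ \ (t>t_1).
\]
If $e_{t_0}$ is constant, then it is zero and $t_0=t_1$. In this case take $\kappa_t=0$, with $\rho_t=0$ before $t_0$ and $\rho_t=1$ after it. The first and third relations hold with $\Omega_t=\int_0^1(uw)(\tau_v)\,dv=u(0)(1+O(\sigma))$.

Apply Lemma~\ref{lchain} with $A_j=R_{\min\{j,t_0\}}$ and $G_j=R_{\max\{j,t_1\}}$. Integrating the three relations in $t$ shows that $\mu_j\in\mathcal{A}_{O(\sigma)}$ for $j\ge1$, and that
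\begin{equation}
\label{four}
r_{ij},\quad c/\theta,\quad\alpha_j/\theta,\quad\gamma_j/(1-\theta)
\end{equation}
belong to $\mathcal{A}_{O(\sigma)}\subseteq\mathcal{A}_1$. These functions and $\mu_0,\dots,\mu_m$ are $O(1)$ in the disc, because $\kappa_t$, $\Omega_t$ and $u_j$ are.

\emph{Step 2: truncation.} For $f=\sum_if_i\theta^i$ let $\|f\|=\sum_i|f_i|$. This norm is submultiplicative and bounds $|f|$ on $[0,1]$. By Cauchy's estimates, a function that is $O(1)$ in the disc has norm $O(1)$ and lies within $O(4^{-k})$ of its Taylor polynomial of degree $k$. If $f\in\mathcal{A}_1$, then $\sum_{i\ge1}|f_i|\le f_0/3$. Its Taylor polynomial then belongs to $\mathcal{B}_k$, since $\theta^i$ and $1-\theta^i$ do for $i\le k$.

Replace $\Delta,U_j,u_j$ in~(\ref{cert}) by their Taylor polynomials of degree $k$, and let $C$ be a large absolute constant. Let $Q$ consist of the vectors $\y$ satisfying~(\ref{basic}) for which there are $c,\alpha_j,\gamma_j,r_{ij}\in\mathcal{B}_{k+1}$ and polynomials $\mu_0,\dots,\mu_m$ of degree at most $k$ and norm at most $C$, such that the two sides of each equation differ by at most $Cm4^{-k}$ in norm. This is a linear system of size $O(m^2k)$. Truncating the functions~(\ref{four}) and $\mu_0,\dots,\mu_m$ shows that $Q$ contains every greedy vector.

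Conversely, let $\y\in Q$. Then~(\ref{ident}) holds on $[0,1]$ for the true data, up to an error $O(m^34^{-k})$. The function $1-u_S$ is nondecreasing. If it changes sign, then $S$ crosses upward, and so $y(S)\le F(S)+O(m^34^{-k})$. In this case $u_S(0)>1$, which gives $F(S)\ge(1-\sigma)^2$. The other sets are covered by~(\ref{basic}). Hence Observation~\ref{ogreedy} applies for some $k=O(\log(m/\eta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tmain}(c)]
Here the constants depend only on $Z$. Let the budget be $d_0(1-\lambda^z)$, and write the other spreads as $d_j(1-\lambda^{za_j})$. Then $a_j\in[Z^{-2},Z^2]$, and either all $a_j\le1$ or all $a_j\ge1$. Substituting $t=\lambda^z$ and factoring out $1-t$ gives
\[
H(\x)=\int_0^{\beta^z}K\big(\pmb{\xi};(d_j\psi_{a_j}(t))_{j\in[m]},d_0\big)\,w(t)\,dt,\qquad w(t)=\frac{(1-t)\,t^{1/z-1}}{\beta z}.
\]
Put $\eta'=(\eta/C)^{Z^2}$ with $C$ large. By~(\ref{psi}), each $\psi_{a_j}$ varies by a factor of at most $1+\eta$ on $[0,\eta']$ and on $[1-\eta',1]$. On each of these intervals replace it by its maximum. This increases the integrand by a factor of at most $1+\eta$ and leaves one knapsack problem, which is represented by a system of size $O(m)$.

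Split the rest of $[0,\beta^z]$ into $O(\log(1/\eta))$ intervals $[t^*,t^*+l]$ with $l\le\sigma'\min\{t^*,1-t^*\}$, where $\sigma'>0$ is a small constant. Put $t=t^*+l\tau$ if all $a_j\le1$, and $t=t^*+l(1-\tau)$ otherwise. For complex $|\tau|<4$ and $v\in[0,1]$, each of $t$, $1-t$ and $1-v+vt$ equals its value at $\tau=0$ times $1+O(\sigma')$. By~(\ref{psi}), the functions $w$, $\psi_{a_j}$ and $-d\psi_{a_j}/d\tau$ therefore belong to $\mathcal{A}_\sigma$ when $\sigma'$ is small enough. It remains to apply Lemma~\ref{lapprox} to every interval and add the results.
\end{proof}

\section{Complexity of optimization problems with uncertain coefficients}
\label{s6}

Consider a linear program with several uncertain constraints, each interpreted as~(\ref{con}) with its own possibility distribution. An uncertain objective function is moved to the constraints as usual. For rational data, the system in Theorem~\ref{tmain}(a) is rational and is written down explicitly in~(\ref{basic}) and~(\ref{cert}). This gives the following consequence.

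\begin{cor}
If the data are rational and every uncertain constraint satisfies the assumptions of Theorem~\ref{tmain}(a), then an exact deterministic counterpart for the sets $\mathcal{P}_\pi$ is a linear program that can be constructed in polynomial time.
\end{cor}

We now show that the order of the error in Theorem~\ref{tquad} and the list of exponents in Theorem~\ref{tmain}(b) are optimal. Consider the instances with $p=1$, $\pmb{B}=\pmb{I}$, $\underline{u}_j=\overline{u}_j=d_j(1-\lambda^{z'})$ and $\delta=1-\lambda^z$. If $z=z'$, then $h_{\x}(\lambda)=(1-\lambda^z)h_{\x}(0)$ and one level suffices.

\begin{thm}
\label{tlow}
Fix $\epsilon\in[0,1)$ and positive reals $z\ne z'$.
\begin{enumerate}
\item[(a)] For every $\ell\ge2$ there is an instance with $n=O(\log\ell)$ such that, for all levels $\lambda_i$ and weights $\nu_i$, the sum $\sum_{i\in[\ell]}\nu_ih_{\x}(\lambda_i)$ differs from $H(\x)$ by a relative error $\Omega(\ell^{-2})$ at some $\x\in\{0,1\}^n$.
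\item[(b)] Suppose that $\{z,z'\}\ne\{1/q,2/q\}$ for every positive integer $q$. Then for every $n$ there are rational $d_1,\dots,d_n$ such that each linear system representing $H$, even on $\{0,1\}^n$ only, has size $\Omega(2^{n/2}/\sqrt n)$.
\end{enumerate}
\end{thm}
\begin{proof}
For $\x\in\{0,1\}^n$ and $t=\pmb{d}^T\x$ we have $h_{\x}(\lambda)=\min\{t(1-\lambda^{z'}),1-\lambda^z\}$. So $H(\x)=\Phi(t)$, where $\Phi\le1$ is the average of this minimum over $[0,\beta]$. By~(\ref{psi}), the function
\[
T(\zeta)=\frac{1-e^{z\zeta}}{1-e^{z'\zeta}}=\psi_{z/z'}(e^{z'\zeta})
\]
has a nonzero derivative on $(-\infty,\log\beta)$ and maps this half-line onto an open interval $J\subseteq(0,\infty)$. For $t=T(\zeta)$, the two terms of the minimum cross at $\lambda=e^\zeta$. Differentiating under the integral gives
\begin{equation}
\label{func}
\Phi'(T(\zeta))=\Psi(\zeta),\qquad\text{where $\Psi$ is entire and }\Psi'(\zeta)=\pm\beta^{-1}e^\zeta(1-e^{z'\zeta}).
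\end{equation}
In particular, $\Phi$ is analytic on $J$ and $\Phi''\ne0$ there. We use the instances $d_n=t$ and $d_j=2^{j-1}s$ for $j<n$. With $N=2^{n-1}$, the values of $H$ at the $0$-$1$ vectors with $x_n=1$ are $\Phi(t+is)$, $0\le i<N$.

(a) Let $N$ be the least power of two with $N\ge2\ell+3$. Let the points $t+is$ run from one end of a fixed compact subinterval of $J$ to the other. As a function of $\pmb{d}^T\x$, the sum is piecewise affine with at most $\ell$ breakpoints. So its second difference vanishes at some three consecutive points. The second difference of $\Phi$ at these points has absolute value $\Omega(s^2)=\Omega(\ell^{-2})$, which proves the claim.

(b) For large $n$, let $r$ be the largest positive integer with $(Nr+1)^M<2^N$, where $M=2r(r+1)$. Then $r=\Omega(\sqrt{N/n})$. Suppose that every instance with positive rational $t,s$ has a system of size at most $r$.

\emph{Step 1: a multilinear relation.} Write each system as $2r$ inequalities in $r$ variables, so that it has $M$ coefficients. For fixed $\x$, the value $H(\x)$ is the minimum of $b$ over a polyhedron, and it is attained on a minimal face. By Cramer's rule, $\Phi(t+is)$ is thus the value of a quotient $P_i/Q_i$, with $Q_i\ne0$, at the vector of coefficients. Here $P_i,Q_i$ are polynomials of degree at most $r$ in $M$ variables, taken from a finite list that does not depend on $t,s$.

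For each choice of the pairs $(P_i,Q_i)$, consider the $2^N$ products $\prod_{i\in I}P_i\prod_{i\notin I}Q_i$. They lie in a space of dimension at most $(Nr+1)^M$, so they are linearly dependent. Dividing by $\prod_iQ_i$ yields a nonzero multilinear polynomial $W$, again from a finite list, such that
\begin{equation}
\label{rel}
W\big(\Phi(t),\Phi(t+s),\dots,\Phi(t+(N-1)s)\big)=0.
\end{equation}
The left-hand side is analytic on the convex open set where $t$ and $t+(N-1)s$ lie in $J$. The product of these functions over the list vanishes at all rational points with $s>0$. Hence one $W$ satisfies~(\ref{rel}) identically on this set.

\emph{Step 2: continuation to the plane.} Among the nonzero multilinear polynomials satisfying~(\ref{rel}) identically, choose one that involves only the variables $v_0,\dots,v_k$, with $k$ minimal. Write it as $W_0+v_kW_1$. We have $k\ge1$, as $\Phi$ is not constant. By minimality, we can fix $t\in J$ such that $W_1(\Phi(t),\dots,\Phi(t+(k-1)s))$ is not identically zero in $s$. Then $f(s)=\Phi(t+s)$ satisfies
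\[
f(ks)=-\frac{W_0}{W_1}\big(f(0),f(s),\dots,f((k-1)s)\big)
\]
near $s=0$. Since $f$ is not constant, $k\ge2$. If $f$ is meromorphic in a disc of radius $\varrho$ around $0$, this formula extends it meromorphically to radius $\varrho k/(k-1)$. So $\Phi|_J$ extends to a meromorphic function on $\mathbb{C}$, and~(\ref{func}) holds for this extension at all complex $\zeta$ that are not poles of $T$.

\emph{Step 3: the contradiction.} Suppose that $\{z,z'\}=\{z_0,2z_0\}$. Then $T$ and $e^{z'\zeta}$ have the period $2\pi{\rm i}/z_0$. By~(\ref{func}), so does $e^\zeta$. Hence $1/z_0$ is an integer, which was excluded.

In the remaining cases it is enough to find $\zeta$ with $e^{z'\zeta}\ne1$ and $T'(\zeta)=0$. Indeed, $T(\zeta)$ is then not a pole of $\Phi'$, because $\Psi$ is finite. Differentiating~(\ref{func}) gives $\Psi'(\zeta)=0$, which is false. We have
\[
T'(\zeta)=\frac{e^{(z+z')\zeta}E(\zeta)}{(1-e^{z'\zeta})^2},\qquad E(\zeta)=z'e^{-z\zeta}-ze^{-z'\zeta}+z-z'.
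\]
The function $E$ has a zero of order exactly two at $0$. Any zero of $E$ with $e^{z'\zeta}=1$ also satisfies $e^{z\zeta}=1$.

Let $z=az_0$ and $z'=a'z_0$ with coprime positive integers $a,a'$, so that $\max\{a,a'\}\ge3$. Then $E/z_0=a'v^a-av^{a'}+a-a'$ for $v=e^{-z_0\zeta}$. This polynomial has degree at least three, a nonzero constant term, and a root of multiplicity two at $1$. So it has a root $v\notin\{0,1\}$, and by coprimality $v^a=v^{a'}=1$ is impossible.

Finally, let $z/z'$ be irrational. Then every zero $\zeta\ne0$ of $E$ is suitable. If there were none, Hadamard's factorization theorem would give $E(\zeta)=c_1\zeta^2e^{c_2\zeta}$ with $c_1\ne0$. This is impossible, since $E$ is bounded on the imaginary axis.
\end{proof}

Thus, in this model, exact linear systems of polynomial size exist for all instances if and only if $z=z'$ or $\{z,z'\}=\{1/q,2/q\}$ for a positive integer $q$. Our last result shows that, unless P${}={}$NP, parts~(b) and~(c) of Theorem~\ref{tmain} have no analogue for a general matrix $\pmb{B}$ that can be constructed in polynomial time.

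\begin{thm}
Fix $p\in[1,\infty]$, and let $\epsilon=0$, $\underline{u}_j=\overline{u}_j=d_j(1-\lambda)$ and $\delta=1-\lambda^2$. Given rational $\pmb{B},\pmb{d},\x$ and $\eta>0$, it is NP-hard (under Turing reductions) to compute $H(\x)$ with additive error at most $\eta$.
\end{thm}
\begin{proof}
Here $H(\x)=\int_0^1(1-\lambda)V_{\x}(\lambda)\,d\lambda$, where
\[
V_{\x}(\lambda)=\max\{\x^T\y:|y_j|\le d_j,\ \|\pmb{B}\y\|_p\le1+\lambda\}.
\]
Take a formula in conjunctive normal form with $k$ variables. Put $t_1=\lambda$ and $t_{i+1}=\min\{2t_i,2-2t_i\}$. Give the $i$th variable the value $t_i-\frac12$ and its negation the opposite value. Let $\chi(\lambda)$ be the minimum, over the clauses, of the largest value of a literal. Let $I=\int_0^1(1-\lambda)[\chi(\lambda)]_+d\lambda$. If the formula is unsatisfiable, then $I=0$. Every sign pattern of the numbers $t_i-\frac12$ occurs on a dyadic interval of length $2^{-k}$. On the middle half of that interval, $|t_i-\frac12|$ and $1-\lambda$ are at least $2^{-k-2}$. So $I\ge2^{-3k-5}$ if the formula is satisfiable.

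The number $-[\chi]_+$ is the last term $\bar v_N$ of a sequence of polynomial length
\[
\bar v_0=1,\qquad\bar v_1=1+\lambda,\qquad\bar v_i=\min\{l_{i1}(\bar{\pmb{v}}),l_{i2}(\bar{\pmb{v}})\}\quad(2\le i\le N).
\]
Here $l_{ia}$ are linear forms in the preceding terms with bounded half-integer coefficients, $|\bar v_i|\le2$, and $0\le l_{ia}(\bar{\pmb{v}})-\bar v_i\le2$. Let $\y$ consist of variables $v_i$ and slacks $s_{ia}$, with bounds $|v_0|,|s_{ia}|\le1$ and $|v_i|\le2$ for $i\ge1$. Let the entries of $\pmb{B}\y$ be $v_1$ and $M(v_i-l_{ia}(\pmb{v})+v_0+s_{ia})$, where $M$ is a large integer. Then $\bar{\pmb{v}}$, with suitable slacks, is feasible.

Put $f_0=1$, $f_1=1+\lambda$ and $f_i(\pmb{v})=\min_al_{ia}(\pmb{v})+1-v_0$ for $i\ge2$, so that $f_i(\bar{\pmb{v}})=\bar v_i$. Let $A\ge1$ be a common integer Lipschitz constant of these functions in the $L_1$-norm. At any feasible point, $\varepsilon_i=f_i(\pmb{v})-v_i\ge-2/M$. By induction,
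\[
|v_i-\bar v_i+\varepsilon_i|\le A\sum_{j<i}|v_j-\bar v_j|\le A\sum_{j<i}(1+A)^{i-1-j}|\varepsilon_j|.
\]
For $N'\in\{N-1,N\}$, let $\x$ give $v_i$ the weight $x_i=(2A+1)^{-i}$ when $i\le N'$, and all other variables the weight zero. Since $A\sum_{i>j}x_i(1+A)^{i-1-j}\le x_j$,
\[
\sum_ix_i(v_i-\bar v_i)\le\sum_jx_j(|\varepsilon_j|-\varepsilon_j)\le8/M.
\]
So $0\le V_{\x}(\lambda)-\sum_ix_i\bar v_i\le8/M$. The difference between the values of $H$ for $N'=N-1$ and $N'=N$ is therefore within $8/M$ of $(2A+1)^{-N}I$. With $M$ and $1/\eta$ of polynomially many bits, two evaluations of $H$ decide satisfiability.
\end{proof}

\section{Examples}
\label{s7}

The continuous knapsack problem of~\cite[Section~7]{GKZ22} uses the $L_1$-norm, with exponent $1/2$ for the item weights and exponent $1$ for the budget. This is the case $q=2$ of Theorem~\ref{tmain}(b), so the problem is exactly a linear program of size $O(n^2)$. Take $\epsilon=0$ and a unit budget. In the notation of Section~\ref{s6},
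\[
\Phi(t)=\int_0^1\min\{t,1+\tau\}\,2\tau(1-\tau)\,d\tau=
\begin{cases}
t/3&\text{for }0\le t\le1,\\
t/3-(t-1)^3/3+(t-1)^4/6&\text{for }1\le t\le2,\\
1/2&\text{for }t\ge2.
\end{cases}
\]
The grid with $\ell=100$ used in~\cite{GKZ22} gives $0.505$ for $t\ge2$. If the exponent $1/2$ is changed to $1/3$, exact systems require exponential size in the worst case by Theorem~\ref{tlow}(b), while Theorem~\ref{tmain}(c) still applies.

In the portfolio problem of~\cite{GKZ22} all exponents equal $1$. By Theorem~\ref{tint}, the worst CVaR is then $\beta^{-1}\int_0^\beta g(\nom+(1-\lambda)h_{\x}(0))\,d\lambda$. It depends on the cuts only through $h_{\x}(0)$, so a single second-order cone subproblem has to be dualized. This is the scaling argument of~\cite{CG16}.

\section{Conclusions}

In this paper, we have reformulated the possibilistic CVaR constraint for the ambiguity set with all its confidence levels. For the $L_1$ budget we have obtained exact linear systems of quadratic size, and approximate ones whose dependence on the accuracy is exponentially better than that of any discretization, at the cost of an additional factor $n$. We have also determined which pairs of exponents admit small exact systems. Three cases are not covered by these constructions: a nonlinear disutility, the $L_2$-norm, and a budget whose exponent lies strictly between those of the coefficients. For them we have proved only the bound $O(\ell^{-2})$. Whether they admit systems of size polynomial in $n$ and $\log(1/\eta)$ when $\pmb{B}=\pmb{I}$ is left open.

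\end{document}
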